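\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf A Sharp Horizon for the Riccati Iteration in Linear Quadratic
Mean-Field Type Stackelberg Games with Uncontrolled Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
This paper studies the iteration of Lyapunov equations that Li and Shi proposed for the leader's Riccati equation in a linear quadratic mean-field type Stackelberg stochastic differential game. Their convergence proof uses a sign condition that no game satisfies. We determine how far the iteration works without it, for games whose diffusion term contains no control. If the constant, linear and quadratic coefficients of the Riccati equation, expanded at its terminal value, have norms at most $h,\ell,m$, then the iteration converges on every horizon shorter than $T^*=\int_0^\infty(h+\ell y+my^2)^{-1}dy$. The main result shows that $T^*$ cannot be increased. For every $T>T^*$ there is a game within the same bounds, with one-dimensional state, constant coefficients and positive definite running weights, whose Riccati equation is solvable on every horizon and whose iterates are unbounded on $[0,T]$. Such a game also exists when the initial guess comes from any fixed Taylor, Picard or explicit Runge--Kutta approximation. In an explicit game with one jump in the leader's weights, the error grows at least doubly exponentially. Truncating the iterates restores convergence whenever the Riccati equation is solvable.

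\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg stochastic differential game; Riccati equation; Newton's method; policy iteration; harmonic measure

\section{Introduction}

In a Stackelberg game \cite{Sta}, the leader commits to a strategy and the follower answers optimally. In the {\it linear quadratic} (LQ for short) case, the follower's answer is described by a Riccati equation and a backward equation. The leader therefore controls a forward-backward system, and her optimal control is expressed through a second Riccati equation of twice the dimension. The quadratic term of this second equation is in general indefinite, even when all the weights in the game are positive.

Simaan and Cruz \cite{SC} treated deterministic LQ Stackelberg games, and Freiling et al.\ \cite{FJL} studied existence and uniqueness of their open-loop equilibria. Yong \cite{Yong} derived the leader's Riccati equation for stochastic systems with controlled diffusion, and Lin et al.\ \cite{LJZ} obtained its mean-field version. L\"u et al.\ \cite{LMW} recently proved global solvability, in several cases, for the different Riccati equation that describes time-consistent equilibria.

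For one player, the classical way to solve a Riccati equation is to iterate Lyapunov equations. This is Newton's method, also called quasilinearization or policy iteration, and it converges monotonically; see Kalaba \cite{Kal}, Kleinman \cite{Kle}, Yong and Zhou \cite{YZ}, and, for indefinite weights, Du \cite{Du}. For two players monotonicity is lost. In infinite horizon, van der Wal \cite{Wal} showed that the Newton-type algorithm for zero-sum Markov games can cycle. Lanzon et al.\ \cite{LFAR} replaced the Newton step for indefinite algebraic Riccati equations by a definite Riccati equation, and Handwerker et al.\ \cite{Han} reported a stochastic LQ game in which a policy iteration leaves the set of stabilizing gains. In finite horizon the evidence is more favorable. Guo et al.\ \cite{GTZ} proved exponential convergence of policy iteration, on any horizon, for discretized zero-sum games with bounded coefficients.

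In their study of closed-loop solvability, Li and Shi \cite[Theorem 4.4]{LS} applied this iteration to the leader's Riccati equation, under a sign condition called (H4). (We refer throughout to the arXiv version of March 2023.) That condition cannot be satisfied, as we note in Proposition \ref{p:H4}. The natural repair is to assume positive weights for both players, and even solvability of the Riccati equation, and to expect convergence on every horizon. We show that this expectation is false and find the horizon at which it fails. Our results concern games with bounded coefficients and no control in the diffusion term. They are as follows.

\begin{itemize}
\item[(i)] If the three coefficients of the Riccati equation are bounded by $h,\ell,m$ in the sense of (A3) below, the iteration converges for $T<T^*(h,\ell,m)$ (Theorem \ref{t:short}). For $\ell=0$ this horizon is $\pi/(2\sqrt{hm})$. The proof is an application of Kantorovich's majorant method \cite{KA}.

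\item[(ii)] Our main result is that $T^*$ is sharp for all $h,m>0$ and $\ell\ge0$ (Theorem \ref{t:main}). For every $T>T^*$ the iterates are unbounded for some game with one-dimensional state, constant coefficients, positive definite running weights and a globally solvable Riccati equation. Over a compact family of such games, the worst error after $k$ steps is at least $\exp(c2^k)$ for all large $k$. The same holds for every analytic choice of initial guess (Definition \ref{d:start}).

\item[(iii)] If the leader's weights may jump once, the divergence can be made explicit (Theorem \ref{t:explicit}). In our example the solution has norm less than $21$, and the error of the fifteenth iterate exceeds $10^{370}$.

\item[(iv)] If the $k$th iterate is truncated at norm $\sqrt{k+1}$ before it is used, the iteration converges whenever the Riccati equation has a solution on $[0,T]$, and the convergence is eventually quadratic (Theorem \ref{t:trunc}).
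\end{itemize}

We know of no earlier example in which Newton's method diverges for a Riccati differential equation that is solvable on the whole interval. Divergence cannot be shown by finding a cycle, because a bounded sequence of iterates converges (Corollary \ref{c:dich}). Instead we construct games whose iterates depend holomorphically on a parameter $\kappa$ in the upper half-plane. On the real axis, which does not correspond to games, the solution blows up at a point $\kappa_*$. We prove that the error at $\kappa_*-\delta$ is at least of order $\exp(-C\delta^\beta2^k)$, where
\[
\beta=\frac{4\ln2}{\pi+2}=0.539\ldots>\frac12 .
\]
By an estimate of harmonic measure, this is too slow to be compatible with convergence in a slit neighborhood of $\kappa_*$. The use of $2^{-k}\ln|\text{error}|$ as a potential is modeled on the Green function of a superattracting fixed point in complex dynamics \cite{Mil}.

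Section 2 recalls the game and the iteration. Section 3 proves the convergence results. Section 4 constructs the family of games, solving first the follower's problem and then the leader's Riccati equation. Section 5 proves the divergence results, and Section 6 lists what remains open.

\section{Problem formulation and preliminaries}

Let $\mathbb S^d$ be the space of real symmetric $d\times d$ matrices. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_\infty$ for its supremum over $[0,T]$. Ordinary differential equations are understood to hold almost everywhere.

Let $W$ be a one-dimensional Brownian motion. The follower chooses $u_1$ and the leader chooses $u_2$, both adapted and square integrable. The state $x\in\mathbb R^n$ satisfies
\begin{equation}
dx=\big[Ax+B_1u_1+B_2u_2+\hat A\E x+\hat B_1\E u_1+\hat B_2\E u_2\big]ds+\big[Cx+\hat C\E x\big]dW,\quad x(0)=\xi .
\end{equation}
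With $\chi=(x,u_1,u_2)$, the cost functionals are, for $i=1,2$,
\begin{equation}
J_i=\E\Big\{\langle G^ix(T),x(T)\rangle+\langle\hat G^i\E x(T),\E x(T)\rangle
+\int_0^T\big[\langle\mathbb Q^i\chi,\chi\rangle+\langle\hat{\mathbb Q}^i\E\chi,\E\chi\rangle\big]ds\Big\},
\end{equation}
where all weights are symmetric and
\[
\mathbb Q^i=\begin{pmatrix}Q^i&S_1^{i\top}&S_2^{i\top}\\S_1^i&R_{11}^i&R_{21}^i\\S_2^i&R_{12}^i&R_{22}^i\end{pmatrix}.
\]
All coefficients are deterministic, measurable and bounded. This is the game of \cite{LS} with $D_i=\hat D_i=0$, so it belongs to the special case treated in their Theorem 4.4. We omit the inhomogeneous terms, which do not enter the Riccati equations.

We recall the reduction made in \cite{LS}. The follower's Riccati equation is
\begin{equation}\label{e:P1}
\dot P_1+P_1A+A^\top P_1+C^\top P_1C+Q^1-\Theta_1^\top R_{11}^1\Theta_1=0,\qquad P_1(T)=G^1,
\end{equation}
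where $\Theta_1=-(R_{11}^1)^{-1}(B_1^\top P_1+S_1^1)$. After means are subtracted, his response is
\[
u_1=U(x,\eta,u_2):=\Theta_1x-(R_{11}^1)^{-1}(B_1^\top\eta+R_{21}^1u_2).
\]
Here $\eta$ solves a linear backward equation, which $u_2$ enters through a term $\tilde Nu_2$. The reduced coefficients are
\begin{gather*}
\tilde A=A+B_1\Theta_1,\qquad \tilde M=-B_1(R_{11}^1)^{-1}B_1^\top,\\
\tilde B=B_2-B_1(R_{11}^1)^{-1}R_{21}^1,\qquad \tilde N=P_1B_2+S_2^{1\top}+\Theta_1^\top R_{21}^1 .
\end{gather*}
Let $L(x,\eta,u)$ be the value of $\langle\mathbb Q^2\chi,\chi\rangle$ at $\chi=(x,U(x,\eta,u),u)$, and write
\[
L=\langle\tilde Q_{11}x,x\rangle+2\langle\tilde Q_{12}x,\eta\rangle+\langle\tilde Q_{22}\eta,\eta\rangle
+2\langle\tilde S_1x+\tilde S_2\eta,u\rangle+\langle\tilde Ru,u\rangle .
\]
We consider the following assumptions.
\begin{itemize}
\item[\bf(A1)] $R_{11}^1$ is uniformly positive definite, \eqref{e:P1} has a solution on $[0,T]$, and $\tilde R$ is uniformly positive definite.
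\item[\bf(A2)] For $i=1,2$, the matrices $\mathbb Q^i$ and $\mathbb Q^i+\hat{\mathbb Q}^i$ are uniformly positive definite, $G^i\ge0$, and $G^i+\hat G^i\ge0$.
\end{itemize}
Assumption (A1) is always in force. It follows from (A2), by \cite[Chapter 6]{YZ} and the identity $\langle\tilde Ru,u\rangle=L(0,0,u)$. Under (A2) both players' problems are uniformly convex, so the game has a unique open-loop Stackelberg equilibrium.

Set $\mathcal H=\operatorname{diag}(\tilde Q_{11},0)$, $\mathcal C=\operatorname{diag}(C,C)$, $\mathcal G=\operatorname{diag}(G^2,0)$, and
\[
\mathcal A=\begin{pmatrix}\tilde A&0\\\tilde Q_{12}&\tilde A\end{pmatrix},\quad
\mathcal M=\begin{pmatrix}0&\tilde M\\\tilde M^\top&\tilde Q_{22}\end{pmatrix},\quad
\mathcal B=\begin{pmatrix}\tilde B\\\tilde S_2^\top\end{pmatrix},\quad
\mathcal N=\begin{pmatrix}\tilde S_1^\top\\\tilde N\end{pmatrix}.
\]
The leader's Riccati equation is
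\begin{equation}\label{e:P2}
\dot P_2+\mathscr R(P_2)=0,\qquad P_2(T)=\mathcal G,
\end{equation}
where, for $P\in\mathbb S^{2n}$,
\[
\mathscr R(P)=\mathcal A^\top P+P\mathcal A+\mathcal C^\top P\mathcal C+\mathcal H+P\mathcal MP
-(\mathcal N+P\mathcal B)\tilde R^{-1}(\mathcal N+P\mathcal B)^\top .
\]
The mean-field coefficients appear only in two further Riccati equations, for $\Pi_1$ and $\Pi_2$, to which \cite{LS} does not apply the iteration. If those coefficients vanish, then $\Pi_i=P_i$.

For $\mathbf x=(x,p)\in\mathbb R^{2n}$ and $(q,\eta)=P\mathbf x$, expanding the blocks gives
\begin{equation}\label{e:min}
\big\langle(\mathscr R(P)-\mathcal C^\top P\mathcal C)\mathbf x,\mathbf x\big\rangle
=\min_u\Big\{2\langle q,\tilde Ax+\tilde M\eta+\tilde Bu\rangle+2\langle p,\tilde A^\top\eta+\tilde Nu\rangle+L(x,\eta,u)\Big\}.
\end{equation}

Theorem 4.4 of \cite{LS} assumes $\mathcal M<0$, as part of (H4), and concludes that $P_2\ge0$. The next observation shows that both the hypothesis and the conclusion have to be changed.

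\begin{prop}\label{p:H4}
Let (A1) hold. The matrix $\mathcal M$ is never negative definite. If \eqref{e:P2} has a positive semidefinite solution on $[0,T]$, then $\tilde N=0$ a.e.
\end{prop}

\begin{proof}
The first claim holds because $\mathcal M$ has a zero diagonal block. For the second, let $P^{jk}$ be the blocks of $P_2$ and take $\mathbf x=(0,p)$ in \eqref{e:min}, so that $q=P^{12}p$ and $\eta=P^{22}p$. The choice $u=0$ gives $-\langle\dot P^{22}p,p\rangle\le c\|P^{22}\||p|^2$ for a constant $c$. Hence $-\frac d{ds}\operatorname{tr}P^{22}\le nc\operatorname{tr}P^{22}$. Since $P^{22}(T)=0$, we get $P^{22}=0$, and then $P_2\ge0$ forces $P^{12}=0$. Now \eqref{e:min} reads $0=-|\tilde R^{-1/2}\tilde N^\top p|^2$.
\end{proof}

Put $M=\mathcal M-\mathcal B\tilde R^{-1}\mathcal B^\top$. The iteration of \cite{LS} starts from $\Sigma_0=\mathcal G$ and solves
\begin{equation}\label{e:LS}
\left\{\begin{aligned}
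&\dot\Sigma_{k+1}+\hat{\mathcal A}_k^\top\Sigma_{k+1}+\Sigma_{k+1}\hat{\mathcal A}_k+\mathcal C^\top\Sigma_{k+1}\mathcal C+\hat{\mathcal Q}_k=0,\qquad\Sigma_{k+1}(T)=\mathcal G,\\
&\hat{\mathcal A}_k=\mathcal A-\mathcal B\tilde R^{-1}\mathcal N^\top+M\Sigma_k,\qquad
\hat{\mathcal Q}_k=\mathcal H-\mathcal N\tilde R^{-1}\mathcal N^\top-\Sigma_kM\Sigma_k .
\end{aligned}\right.
\end{equation}
(The matrix $\mathcal M^{-1}$ in their formula for $\hat{\mathcal Q}_k$ cancels.) Each step is linear, so every iterate exists on $[0,T]$.

From now on we use the time to go $\tau=T-s$, and a prime denotes $d/d\tau$. Expand
\[
F(X):=\mathscr R(\mathcal G+X)=H+\mathscr LX+XMX,
\]
where $\mathscr L$ is a linear operator on $\mathbb S^{2n}$. For $X=P_2-\mathcal G$, equation \eqref{e:P2} becomes
\begin{equation}\label{e:X}
X'=F(X),\qquad X(0)=0.
\end{equation}
For $X_k=\Sigma_k-\mathcal G$, the scheme \eqref{e:LS} becomes $X_{k+1}=\mathscr TX_k$, where $Z=\mathscr TY$ solves
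\begin{equation}\label{e:N}
Z'=H+\mathscr LZ+YMZ+ZMY-YMY=F(Z)-(Z-Y)M(Z-Y),\qquad Z(0)=0 .
\end{equation}
This is Newton's method for \eqref{e:X}. We measure the size of the problem by constants $h,m>0$ and $\ell\ge0$.
\begin{itemize}
\item[\bf(A3)] For a.e.\ $\tau$, we have $\|H\|\le h$, $\|M\|\le m$, and $\|\mathscr LX\|\le\ell\|X\|$ for all symmetric $X$.
\end{itemize}
Finally, define
\begin{equation}
T^*=T^*(h,\ell,m)=\int_0^\infty\frac{dy}{h+\ell y+my^2}.
\end{equation}

\section{Convergence of the iteration}

This section uses only the form of \eqref{e:X} and \eqref{e:N}. Its results hold in any $\mathbb S^d$ and for any coefficients satisfying (A3), whether or not they come from a game. Unless stated otherwise, $X_0$ is an arbitrary continuous function with symmetric values.

Suppose that $X$ solves \eqref{e:X} on $[0,T]$. Then $E=X-\mathscr TY$ satisfies
\begin{equation}\label{e:err}
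E'=\mathscr LE+YME+EMY+(X-Y)M(X-Y),\qquad E(0)=0,
\end{equation}
and Gronwall's inequality gives
\begin{equation}\label{e:est}
\|X(\tau)-\mathscr TY(\tau)\|\le m\int_0^\tau e^{(\ell+2m\|Y\|_\infty)(\tau-t)}\|X(t)-Y(t)\|^2dt .
\end{equation}

\begin{lem}\label{l:local}
Let (A3) hold and let $X$ solve \eqref{e:X} on $[0,T]$ with $\|X\|_\infty\le b$. Put $\Lambda=1+mTe^{(\ell+2m(b+1))T}$. If $\|X-X_j\|_\infty\le1/(2\Lambda)$, then $\|X-X_k\|_\infty\le2^{-2^{k-j}}$ for all $k\ge j$.
\end{lem}

\begin{proof}
By \eqref{e:est}, $\Lambda\|X-X_{k+1}\|_\infty\le(\Lambda\|X-X_k\|_\infty)^2$ whenever $\|X-X_k\|_\infty\le1$. The claim follows by induction.
\end{proof}

For $r>0$, let $\pi_rY=Y/\max\{1,\|Y\|/r\}$, applied at each time. The next theorem combines Picard's factorial estimate with expanding truncations, a device known from stochastic approximation.

\begin{thm}\label{t:trunc}
Let (A3) hold and let $X$ solve \eqref{e:X} on $[0,T]$. Let $r_k>0$ be nondecreasing, with $r_k=o(k)$ and $\sup_kr_k>\|X\|_\infty$; for instance, $r_k=\sqrt{k+1}$. Then, for every continuous $\bar X_0$, the sequence $\bar X_{k+1}=\mathscr T(\pi_{r_k}\bar X_k)$ converges uniformly to $X$. After finitely many steps the truncation is inactive and the convergence is quadratic.
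\end{thm}

\begin{proof}
Choose $j$ with $r_j>\|X\|_\infty$, and put $E_i=X-\bar X_i$ and $Y_i=\pi_{r_i}\bar X_i$. Let $j\le i<k$. At each time $\|\bar X_i-Y_i\|=(\|\bar X_i\|-r_i)^+\le\|E_i\|$, so $\|X-Y_i\|\le2\|E_i\|$. Also $\|X-Y_i\|\le2r_k$. With $a=\ell+2mr_k$, estimate \eqref{e:est} gives
\[
e^{-a\tau}\|E_{i+1}(\tau)\|\le4mr_k\int_0^\tau e^{-at}\|E_i(t)\|dt .
\]
Iterating and using $N!\ge(N/e)^N$, we obtain
\[
\|E_k\|_\infty\le e^{(\ell+2mr_k)T}\Big(\frac{4emr_kT}{k-j}\Big)^{k-j}\|E_j\|_\infty .
\]
This tends to $0$ because $r_k=o(k)$. Thus $\|\bar X_k\|_\infty<r_j$ for large $k$, and Lemma \ref{l:local} applies.
\end{proof}

\begin{cor}\label{c:dich}
Let (A3) hold and let $X$ solve \eqref{e:X} on $[0,T]$. Then either $X_k\to X$ uniformly, or $\limsup_k\|X_k\|_\infty/k>0$.
\end{cor}

\begin{proof}
If $\|X_k\|_\infty=o(k)$, apply Theorem \ref{t:trunc} with $\bar X_0=X_0$ and $r_k=1+\|X\|_\infty+\max_{i\le k}\|X_i\|_\infty$. The truncation is never active, so $\bar X_k=X_k$.
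\end{proof}

By \eqref{e:N}, the differences $\Delta_k=X_{k+1}-X_k$ satisfy, for $k\ge1$,
\begin{equation}\label{e:diff}
\Delta_k'=\mathscr L\Delta_k+X_kM\Delta_k+\Delta_kMX_k+\Delta_{k-1}M\Delta_{k-1},\qquad\Delta_k(0)=0 .
\end{equation}
For real scalar equations this gives the classical monotonicity of \cite{Kal}.

\begin{lem}\label{l:mono}
Let $f(y)=a+\ell y+\mu y^2$ with $a,\mu>0$. Let $y$ solve $y'=f(y)$, $y(0)=0$, up to its blow-up time $T_f=\int_0^\infty dy/f(y)$. Let $y_k$ be the Newton iterates on $[0,T]$ from a real continuous $y_0$. Then $y_1\le y_2\le\cdots$ on $[0,T]$. If $T_1\le T$ and $T_1<T_f$, then on $[0,T_1]$ we have $y_k\le y$ for $k\ge1$, and $y_k\to y$ uniformly.
\end{lem}

\begin{proof}
Here \eqref{e:diff} and \eqref{e:err} are scalar linear equations with nonnegative source terms, which gives both inequalities. The iterates are therefore bounded on $[0,T_1]$, and Corollary \ref{c:dich} applies.
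\end{proof}

\begin{thm}\label{t:short}
Let (A3) hold, let $T<T^*$, and let $X_0=0$. Then \eqref{e:X} has a unique solution on $[0,T]$, and $X_k\to X$ uniformly. More precisely,
\[
\|X(\tau)-X_k(\tau)\|\le\rho(\tau)-\rho_k(\tau)\le\rho(\tau),
\]
where $\rho'=h+\ell\rho+m\rho^2$, $\rho(0)=0$, and $\rho_k$ are the Newton iterates of this equation from $\rho_0=0$. In particular, for a game satisfying (A1) and (A3) with $T<T^*$, the scheme \eqref{e:LS} converges to $P_2$.
\end{thm}

\begin{proof}
We claim that $\|\Delta_k\|\le\rho_{k+1}-\rho_k$. For $k=0$ this follows from $X_1'=H+\mathscr LX_1$ and $\rho_1'=h+\ell\rho_1$. If it holds for all indices below $k$, then $\|X_k\|\le\rho_k$, and \eqref{e:diff} gives
\[
\|\Delta_k(\tau)\|\le\int_0^\tau\big[(\ell+2m\rho_k)\|\Delta_k\|+m(\rho_k-\rho_{k-1})^2\big]dt .
\]
The function $\rho_{k+1}-\rho_k$ satisfies the same relation with equality, so the claim follows from Gronwall's inequality. By Lemma \ref{l:mono}, $\rho_k\uparrow\rho$ uniformly on $[0,T]$. Hence $X_k$ converges uniformly, with the stated bound. Passing to the limit in the integral form of \eqref{e:N} shows that the limit solves \eqref{e:X}. Uniqueness holds because $F$ is locally Lipschitz.
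\end{proof}

\section{A family of games with one-dimensional state}

The majorant in Theorem \ref{t:short} makes no use of the signs of the weights. We now construct games satisfying (A2) for which its horizon is nevertheless optimal. Fix $h,m>0$ and $\ell\ge0$.

Let $x$ and $u_1$ be scalar, let $u_2=(v,w)\in\mathbb R^2$, and let the mean-field coefficients vanish. The state equation and the follower's cost are the same throughout the family:
\begin{equation}\label{e:game1}
dx=\big(-\tfrac12x+u_1+v\big)ds+x\,dW,\qquad
J_1=\E\Big\{x(T)^2+\int_0^T\big[u_1^2+(x+w)^2+v^2+w^2\big]ds\Big\}.
\end{equation}
Equation \eqref{e:P1} reads $\dot P_1+1-P_1^2=0$, $P_1(T)=1$. Hence $P_1\equiv1$, the follower plays $u_1=-x-\eta$, and
\[
\tilde A=-\tfrac32,\qquad\tilde M=-1,\qquad\tilde B=(1,\,0),\qquad\tilde N=(1,\,1).
\]

We turn to the leader. Let $\kappa=\kappa_1+\ii\kappa_2$, with $\kappa_2>0$, be a complex constant or a step function of $\tau$. Put $\alpha=(\ell-1)/2$ and define three linear forms in $(x,u_1,v,w)$ by
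\[
\eta=-x-u_1,\qquad
\nu_1=v-(\tfrac32+\alpha)x-(1+m\kappa_1)\eta,\qquad
\nu_2=v+w-(\tfrac32+\alpha)\eta-h\kappa_1x .
\]
The leader's cost is
\begin{equation}\label{e:game2}
J_2=\E\int_0^T\Big[h\kappa_2x^2+m\kappa_2\eta^2+\frac{\nu_1^2}{m\kappa_2}+\frac{\nu_2^2}{h\kappa_2}\Big]ds .
\end{equation}
We call \eqref{e:game1}--\eqref{e:game2} the game $\Gamma(\kappa)$. The map $(x,u_1,v,w)\mapsto(x,\eta,\nu_1,\nu_2)$ is triangular and invertible, so $\Gamma(\kappa)$ satisfies (A2). Also $\mathcal G=0$ and $\mathcal C=I$.

By construction,
\[
\tilde Ax+\tilde M\eta+\tilde Bu_2=\alpha x+m\kappa_1\eta+\nu_1,\qquad
\tilde A\eta+\tilde Nu_2=\alpha\eta+h\kappa_1x+\nu_2 .
\]
We may minimize in \eqref{e:min} over $(\nu_1,\nu_2)$ instead of $(v,w)$. The minimum equals
\begin{equation}\label{e:ham}
2\alpha(qx+p\eta)+h(\kappa_2x^2+2\kappa_1xp-\kappa_2p^2)+m(-\kappa_2q^2+2\kappa_1q\eta+\kappa_2\eta^2).
\end{equation}
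Define the real linear map $\iota:\mathbb C\to\mathbb S^2$ by
\[
\iota(z)=\begin{pmatrix}\im z&\re z\\\re z&-\im z\end{pmatrix}.
\]
Direct multiplication gives $\|\iota(z)\|=|z|$ and $\iota(z)\iota(\bar\kappa)\iota(\tilde z)=\iota(z\kappa\tilde z)$. Since $qx+p\eta=\langle P\mathbf x,\mathbf x\rangle$ and $2\alpha+1=\ell$, formula \eqref{e:ham} says that
\begin{equation}\label{e:HLM}
H=h\,\iota(\kappa),\qquad\mathscr LX=\ell X,\qquad M=m\,\iota(\bar\kappa).
\end{equation}
Therefore $P_2=\iota(z)$, and $\Sigma_k=\iota(z_k)$ whenever $\Sigma_0=\iota(z_0)$, where
\begin{align}
z'&=f_\kappa(z):=\kappa h+\ell z+\kappa mz^2,& z(0)&=0,\label{e:z}\\
z_{k+1}'&=f_\kappa(z_{k+1})-\kappa m(z_{k+1}-z_k)^2,& z_{k+1}(0)&=0.\label{e:zk}
\end{align}
Equations \eqref{e:HLM}--\eqref{e:zk} make sense for every complex $\kappa$, and the results of Section 3 apply to them through $\iota$.

\begin{prop}\label{p:family}
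Let $\im\kappa>0$. The game $\Gamma(\kappa)$ satisfies (A2), and it satisfies (A3) if $|\kappa|\le1$. Its Riccati equations are solvable on every horizon.
\end{prop}

\begin{proof}
It remains to solve \eqref{e:z}. Consider the linear system
\begin{equation}\label{e:lin}
\varphi'=-\kappa m\psi,\qquad\psi'=\kappa h\varphi+\ell\psi,\qquad\varphi(0)=1,\quad\psi(0)=0 .
\end{equation}
Then $z=\psi/\varphi$ solves \eqref{e:z} as long as $\varphi\ne0$. The function $g=\im(\psi\bar\varphi)$ satisfies $g(0)=0$ and
\[
g'=\ell g+\kappa_2(h|\varphi|^2+m|\psi|^2).
\]
Hence $g>0$ for $\tau>0$, and $\varphi$ never vanishes.
\end{proof}

\section{Divergence of the iteration}

We first treat constant $\kappa$ and a fixed $T>T^*$. To show that the divergence is not caused by the choice $\Sigma_0=\mathcal G$, we allow other initial guesses.

\begin{defn}\label{d:start}
A rule for choosing $\Sigma_0$ is {\it analytic} if, on the games $\Gamma(\kappa)$ with constant $\kappa$, it gives $\Sigma_0=\iota(z_0(\cdot\,;\kappa))$, where $z_0$ is continuous on $[0,T]\times\mathbb C$, entire in $\kappa$, and real for real $\kappa$.
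\end{defn}

The rule $\Sigma_0=\mathcal G$ is analytic, with $z_0=0$. Since $F(\iota(z))=\iota(f_\kappa(z))$, so are the Taylor polynomial of the solution of any fixed order, any fixed number of Picard iterations from $\mathcal G$, and the linear interpolant of any explicit Runge--Kutta scheme on a fixed grid.

Fix an analytic rule. By variation of constants, every $z_k$ has the three properties required of $z_0$. In particular $z_k(\tau;\bar\kappa)=\overline{z_k(\tau;\kappa)}$.

For $\kappa>0$, the blow-up time $\int_0^\infty dy/f_\kappa(y)$ of \eqref{e:z} is continuous and strictly decreasing in $\kappa$. It equals $T^*$ at $\kappa=1$ and tends to $\infty$ as $\kappa\downarrow0$. Let $\kappa_*\in(0,1)$ be the point at which it equals $T$. With $\varphi$ from \eqref{e:lin}, the set
\[
\mathcal O=\{\kappa\in\mathbb C:\varphi(\tau;\kappa)\ne0\text{ for all }\tau\in[0,T]\}
\]
is open. It contains $(0,\kappa_*)$, because $\varphi=\exp(-\kappa m\int_0^\tau z\,dt)$ as long as $z$ exists. It contains every nonreal $\kappa$, by the proof of Proposition \ref{p:family} and conjugation. Moreover $\varphi(T;\kappa_*)=0$. On $\mathcal O$ we define the holomorphic functions
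\begin{equation}
I_k(\kappa)=\kappa m\int_0^T\big(z(\tau;\kappa)-z_k(\tau;\kappa)\big)d\tau .
\end{equation}
Call $\kappa\in\mathcal O$ {\it good} if $z_k(\cdot\,;\kappa)\to z(\cdot\,;\kappa)$ uniformly on $[0,T]$.

\begin{lem}\label{l:good}
Every $\kappa\in(0,\kappa_*)$ is good. Every good point has a neighborhood $V$ and an index $j$ such that $\|z-z_k\|_\infty\le2^{-2^{k-j}}$ for all $\kappa\in V$ and $k\ge j$.
\end{lem}

\begin{proof}
The first claim is Lemma \ref{l:mono}. Near a good point, one constant $\Lambda$ serves in Lemma \ref{l:local} for all $\kappa$. Choose $j$ with $\|z-z_j\|_\infty<1/(2\Lambda)$ at the good point. By continuity this inequality holds in a neighborhood.
\end{proof}

We next show that the convergence is slow just to the left of $\kappa_*$. For this we need an exact solution that lies below the iterates.

\begin{lem}\label{l:barrier}
There is $j_0\ge1$ such that, for every real $\kappa$ close enough to $\kappa_*$, the equation $\tilde z'=f_\kappa(\tilde z)$ has a real solution on $[0,T]$ with $\tilde z<z_{j_0}$.
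\end{lem}

\begin{proof}
By continuous dependence on $\kappa$, it suffices to treat $\kappa=\kappa_*$. Write $f=f_{\kappa_*}$ and $\mu=\kappa_*m$. For small $\sigma>0$ the solution $z$ extends to $[-\sigma,T)$ and is strictly increasing there. Put $\tilde z(\tau)=z(\tau-\sigma)$.

Let $b=\|z_1\|_\infty$. For $k\ge1$, Lemma \ref{l:mono} gives $-b\le z_k\le z_{k+1}$ on $[0,T]$. By \eqref{e:zk},
\[
z_{k+1}'\ge f(z_{k+1})-\mu(z_{k+1}+b)^2=f(-b)+(\ell-2\mu b)(z_{k+1}+b)\ge-c\,(z_{k+1}+b+1),
\]
where $c=|f(-b)|+|\ell-2\mu b|$. Hence, for any $\tau_1\in(0,T)$,
\[
z_{k+1}+b+1\ge e^{-cT}\big(z_{k+1}(\tau_1)+b+1\big)\quad\text{on }[\tau_1,T].
\]
Since $z$ blows up at $T$, we can fix $\tau_1$ with $e^{-cT}(z(\tau_1)+b+1)>\tilde z(T)+b+1$. On $[0,\tau_1]$ the iterates converge uniformly to $z>\tilde z$. Thus, for large $k$, we have $z_k>\tilde z$ both on $[0,\tau_1]$ and on $[\tau_1,T]$.
\end{proof}

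\begin{lem}\label{l:slow}
Let $\gamma=\frac\pi4+\frac12$ and $\beta=(\ln2)/\gamma$. There is $C>0$ such that, for all sufficiently small $\delta>0$ and all $k\ge j_0$,
\begin{equation}\label{e:slow}
I_k(\kappa_*-\delta)\ge\exp(-C\delta^\beta2^k).
\end{equation}
\end{lem}

\begin{proof}
Let $\kappa=\kappa_*-\delta$ and $\mu=\kappa m$, and take $\tilde z$ from Lemma \ref{l:barrier}. For $k\ge j_0$ we have $\tilde z<z_k\le z_{k+1}\le z$. Put
\[
y=z-\tilde z>0,\qquad\theta_k=\frac{z-z_k}y .
\]
Then $0\le\theta_{k+1}\le\theta_k<1$ and $\theta_k(0)=0$. We have $y'=(\ell+2\mu z-\mu y)y$, and \eqref{e:err} gives
\[
(z-z_{k+1})'=(\ell+2\mu z_k)(z-z_{k+1})+\mu(z-z_k)^2 .
\]
Hence $\theta_{k+1}'=\mu y(\theta_{k+1}-2\theta_k\theta_{k+1}+\theta_k^2)$. Introduce the new time $t=\mu\int_0^\tau y$, which runs over an interval $[0,S]$. For $k\ge j_0$,
\begin{equation}\label{e:theta}
\frac{d\theta_{k+1}}{dt}=\theta_{k+1}(1-\theta_{k+1})+(\theta_k-\theta_{k+1})^2,\qquad I_k=\int_0^S\theta_k\,dt .
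\end{equation}
In particular $\theta_{k+1}$ is nondecreasing.

{\it Step 1: one iteration decreases $I_k$ by at most $\gamma$.} Write $\theta=\theta_{k+1}$ and $D=\theta_k-\theta_{k+1}$, so that $0\le D\le1-\theta$. On the initial interval where $\theta=0$, equation \eqref{e:theta} gives $D=0$ a.e. Where $0<\theta\le\frac12$, it gives
\[
\frac{d\theta}{dt}\ge2D\sqrt{\theta(1-\theta)} .
\]
Where $\theta\ge\frac12$, we have $D\le1-\theta\le\frac12$. There $D(1-D)\le\theta(1-\theta)$, and so $d\theta/dt\ge D$. Therefore
\begin{equation}\label{e:gamma}
I_k-I_{k+1}=\int_0^SD\,dt\le\int_0^{1/2}\frac{d\theta}{2\sqrt{\theta(1-\theta)}}+\int_{1/2}^1d\theta=\frac\pi4+\frac12=\gamma .
\end{equation}

{\it Step 2: the initial error is large.} The entire function $\varphi(T;\cdot)$ vanishes at $\kappa_*$, and $z_{j_0}$ is bounded uniformly for $\kappa$ near $\kappa_*$. Hence, with $c_1$ independent of $\delta$,
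\[
I_{j_0}=-\ln\varphi(T;\kappa)-\mu\int_0^Tz_{j_0}\,d\tau\ge\ln(1/\delta)-c_1 .
\]
Let $j=j_0+\lfloor(\ln(1/\delta)-c_1-2)/\gamma\rfloor$. For small $\delta$ we have $j>j_0$, and \eqref{e:gamma} gives $I_k\ge2$ for $j_0\le k\le j$. Also $2^{-j}\le C_1\delta^\beta$, with $C_1$ independent of $\delta$.

{\it Step 3: after step $j$ the convergence is at most quadratic.} We have $S\ge I_j\ge2$. Since $d\theta_j/dt\ge\theta_j(1-\theta_j)$,
\[
1\le I_j-1\le\int_0^{S-1}\theta_j\,dt\le-\ln\big(1-\theta_j(S-1)\big).
\]
Thus $\theta_j\ge1-e^{-1}>\frac12$ on $[S-1,S]$. We claim that, for $i\ge0$,
\[
\theta_{j+i}\ge a_i:=2^{i+3}\,16^{-2^i}\quad\text{on }[S-2^{-i},S].
\]
This holds for $i=0$. By \eqref{e:theta} and $\theta_k\le1$, we have $d\theta_{k+1}/dt\ge-\theta_{k+1}+\theta_k^2$. If the claim holds for $i$, then for $t\in[S-2^{-i-1},S]$,
\[
\theta_{j+i+1}(t)\ge\int_{t-2^{-i-1}}^te^{-(t-r)}a_i^2\,dr\ge2^{-i-2}a_i^2=a_{i+1}.
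\]
This proves the claim, and so $I_{j+i}\ge2^{-i}a_i\ge16^{-2^i}$. Together with Step 2, this gives \eqref{e:slow} with $C=C_1\ln16$.
\end{proof}

We will use the two-constants theorem \cite[Section 4.3]{Ran} in the following form. Let $I$ be holomorphic near the closure of a bounded Jordan domain $\Omega$. Suppose that $|I|\le N$ on $\partial\Omega$ and $|I|\le\epsilon$ on a boundary arc whose harmonic measure at $a\in\Omega$ is $\omega$. Then $|I(a)|\le\epsilon^\omega N^{1-\omega}$.

\begin{thm}\label{t:main}
Let $h,m>0$, $\ell\ge0$ and $T>T^*(h,\ell,m)$. Let $\Sigma_0=\mathcal G$, or let $\Sigma_0$ be chosen by any other analytic rule. Then there are $c>0$ and a compact set $K\subset\{\kappa:\im\kappa>0,\ |\kappa|<1\}$ such that the iteration \eqref{e:LS} for the games $\Gamma(\kappa)$ has the following properties.
\begin{itemize}
\item[(i)] For all large $k$,
\[
\max_{\kappa\in K}\|\Sigma_k-P_2\|_\infty\ge\exp(c2^k).
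\]
\item[(ii)] There is $\kappa\in K$ for which $\limsup_k\|\Sigma_k\|_\infty/k>0$.
\end{itemize}
These games have one-dimensional state and constant coefficients, they satisfy (A2) and (A3), and their Riccati equations are solvable on every horizon.
\end{thm}

\begin{proof}
The last sentence is Proposition \ref{p:family}. Fix $0<r\le\frac13\min\{\kappa_*,1-\kappa_*\}$. For $0<\delta<r/2$, consider the sector
\[
\Omega_\delta=\Big\{\kappa_*-\delta-\varrho e^{\ii\phi}:0<\varrho<r,\ |\phi|<\frac{15\pi}{16}\Big\}.
\]
Its closure lies in the open unit disk and meets the real axis in $[\kappa_*-\delta-r,\kappa_*-\delta]\subset(0,\kappa_*)$. Hence the closure lies in $\mathcal O$, and there $|I_k|\le mT\|z-z_k\|_\infty$.

Apply Lemma \ref{l:good} at the point $\kappa_*-r$. It gives $\phi_0\in(0,\pi/2)$ and $c_2>0$, independent of $\delta$, such that for small $\delta$ and large $k$,
\begin{equation}\label{e:arc}
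|I_k|\le\exp(-c_22^k)\quad\text{on the arc }\{\varrho=r,\ |\phi|\le\phi_0\}\subset\partial\Omega_\delta .
\end{equation}

Let $\omega_\delta$ be the harmonic measure of this arc at $\kappa_*-2\delta$. The map $\kappa\mapsto((\kappa_*-\delta-\kappa)/r)^{8/15}$ takes $\Omega_\delta$ conformally onto the right half of the unit disk. It takes $\kappa_*-2\delta$ to $a=(\delta/r)^{8/15}$, and it takes the arc to $\{e^{\ii\phi}:|\phi|\le\phi_1\}$, where $\phi_1=8\phi_0/15$. Odd reflection in the imaginary axis and Poisson's formula give
\[
\omega_\delta=\frac1{2\pi}\int_{-\phi_1}^{\phi_1}\frac{4a(1-a^2)\cos\phi}{|e^{2\ii\phi}-a^2|^2}\,d\phi\ge c_3\delta^{8/15},
\]
with $c_3>0$ independent of $\delta$.

Let $N_k=\max\{1,\max_{\partial\Omega_\delta}|I_k|\}$. Lemma \ref{l:slow}, estimate \eqref{e:arc} and the two-constants theorem give
\[
-C(2\delta)^\beta2^k\le\ln I_k(\kappa_*-2\delta)\le-c_2c_3\delta^{8/15}2^k+\ln N_k .
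\]
Since $\beta>0.539>8/15$, we can fix $\delta$ so small that
\[
2c:=c_2c_3\delta^{8/15}-C(2\delta)^\beta>0.
\]
Then $\max_{\partial\Omega_\delta}|I_k|\ge\exp(2c\,2^k)$ for all large $k$.

The two real points of $\partial\Omega_\delta$ are good, so $I_k\to0$ uniformly on small open disks centered at them. Remove these disks from $\partial\Omega_\delta$, and let $K$ be the part of the remainder in the upper half-plane. Since $|I_k(\bar\kappa)|=|I_k(\kappa)|$, for large $k$ we have
\[
mT\max_K\|z-z_k\|_\infty\ge\max_K|I_k|\ge\exp(2c\,2^k).
\]
As $\iota$ is an isometry, this proves (i).

If every point of $K$ were good, Lemma \ref{l:good} and compactness would give $\max_K\|z-z_k\|_\infty\to0$, contrary to (i). So some $\kappa\in K$ is not good, and Corollary \ref{c:dich} gives (ii).
\end{proof}

\begin{rem}
Since $K$ is compact, the weights and $\|P_2\|_\infty$ are bounded on $K$, and (A2) holds there with one constant. These bounds depend on $T$ and on the initial rule, and we claim no uniformity as $T\downarrow T^*$. Since $r$ may be arbitrarily small, the parameters in (ii) accumulate at $\kappa_*$, so there are infinitely many of them. The divergence persists if arbitrary mean-field terms are added to $\Gamma(\kappa)$, because they do not enter \eqref{e:LS}.
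\end{rem}

Theorem \ref{t:main} does not locate the parameter in (ii). If $\kappa$ may jump once, a single explicit game has doubly exponential growth. Let $h=m=1$, $\ell=0$ and $T=2$ in the construction of Section 4. Let $\kappa=\kappa_a$ for $\tau\in[0,1]$ and $\kappa=\kappa_b$ for $\tau\in(1,2]$, where
\begin{equation}\label{e:open}
0<\arg\kappa_a<\tfrac1{28},\qquad\im\kappa_b>0,\qquad\re(\kappa_a+\kappa_b)<0,\qquad\min_{0\le t\le1}|\kappa_a+t\kappa_b|>12 .
\end{equation}
(Here we do not require $|\kappa|\le1$.) These conditions define an open subset of $\mathbb C^2$. It contains
\begin{equation}\label{e:ex}
\kappa_a=30+\ii,\qquad\kappa_b=-40+20\ii,
\end{equation}
for which the points $\kappa_a+t\kappa_b$ lie on a line at distance $32/\sqrt5$ from the origin.

\begin{thm}\label{t:explicit}
Let \eqref{e:open} hold and let $\Sigma_0=\mathcal G$. The game $\Gamma(\kappa)$ just defined satisfies (A2), its Riccati equations are solvable on $[0,2]$, and
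\begin{equation}\label{e:dexp}
\|\Sigma_k-P_2\|_\infty\ge3\cdot2^k\Big(\frac{256}{243}\Big)^{2^{k-1}}\qquad\text{for all }k\ge5 .
\end{equation}
\end{thm}

\begin{proof}
By Proposition \ref{p:family}, only \eqref{e:dexp} needs proof. Define entire functions of $\zeta$ by
\[
g_0=0,\qquad\frac{dg_{k+1}}{d\zeta}=1+2g_kg_{k+1}-g_k^2,\qquad g_{k+1}(0)=0 .
\]
They are odd, and real on the real axis. Along the path $\zeta(\tau)=\int_0^\tau\kappa\,dt$, the chain rule gives $z=\tan\zeta(\tau)$ and $z_k=g_k(\zeta(\tau))$. Put $\varepsilon_k=\tan-g_k$. Its modulus is symmetric about both axes, and $d\varepsilon_{k+1}/d\zeta=2g_k\varepsilon_{k+1}+\varepsilon_k^2$. Hence
\[
\varepsilon_k(\zeta)=b_k\zeta^{d_k}+O(\zeta^{d_k+1}),\qquad d_k=2^{k+1}-1,\qquad b_0=1,\qquad b_{k+1}=\frac{b_k^2}{d_{k+1}} .
\]

Let $\mathcal D$ be the image of the closed unit disk under $\Psi(\lambda)=24\lambda/(9+7\lambda^2)$. For $\lambda=\varrho e^{\ii\phi}$ with $0<\varrho\le1$,
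\[
\frac{24}{\Psi(\lambda)}=\Big(\frac9\varrho+7\varrho\Big)\cos\phi-\ii\Big(\frac9\varrho-7\varrho\Big)\sin\phi ,
\]
and the two brackets are at least $16$ and $2$. Thus every nonzero $\zeta=|\zeta|e^{\ii\vartheta}\in\mathcal D$ satisfies $|\zeta|^2\le\frac94\cos^2\vartheta+144\sin^2\vartheta$. In particular,
\begin{equation}\label{e:D}
|\zeta|\le12,\qquad\text{and}\qquad|\zeta|<1.56<\tfrac\pi2\ \text{ if }\ |\sin\vartheta|\le\tfrac1{28}.
\end{equation}
So $\mathcal D$ contains no pole of $\tan$. Since $\Psi(\lambda)=\frac83\lambda+O(\lambda^3)$, Cauchy's inequality for $\varepsilon_k\circ\Psi$ gives
\[
\max_{\mathcal D}|\varepsilon_k|\ge b_k(8/3)^{d_k}=:3\cdot2^k\,t_k .
\]
The recursion for $b_k$ yields $t_1=256/243$ and $t_{k+1}=2^{k+2}t_k^2/(2^{k+2}-1)\ge t_k^2$. Hence there is $\zeta_k\in\mathcal D$ at which $|\varepsilon_k|$ is at least the right side of \eqref{e:dexp}. By symmetry we may take $\zeta_k$ in the closed first quadrant.

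For $0<|\zeta|\le1.56$, apply Theorem \ref{t:short} to \eqref{e:HLM} with the constant parameter $\zeta/|\zeta|$ and the horizon $|\zeta|$. It gives $|\varepsilon_k(\zeta)|\le\tan1.56<93$. For $k\ge5$ we have $|\varepsilon_k(\zeta_k)|>96$, so \eqref{e:D} implies
\[
\arg\kappa_a<\tfrac1{28}<\arg\zeta_k\le\tfrac\pi2,\qquad|\zeta_k|\le12 .
\]
By \eqref{e:open}, the second segment of the path meets the imaginary axis at a point $\ii\sigma$ with $\sigma>0$, and $\zeta_k$ lies in the triangle with vertices $0,\kappa_a,\ii\sigma$. This triangle and its mirror image in the imaginary axis form a quadrilateral that meets the real axis only at $0$. By the maximum principle, $|\varepsilon_k|\ge|\varepsilon_k(\zeta_k)|$ at some point of the boundary of the quadrilateral. By symmetry this point can be taken on the path, which proves \eqref{e:dexp}.
\end{proof}

\begin{rem}
For the choice \eqref{e:ex} we have $\|P_2\|_\infty<21$. Indeed, $|\tan\zeta|\le\tan|\zeta|<15$ for $\tau\le1/20$, and $|\tan\zeta|\le\coth(\im\zeta)<21$ afterwards. In contrast, \eqref{e:dexp} gives $\|\Sigma_{15}-P_2\|_\infty>10^{370}$. The truncated iteration of Theorem \ref{t:trunc} converges for this game, and for every game in Theorem \ref{t:main}.
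\end{rem}

\section{Concluding Remarks}

For games without control in the diffusion term, we have found the largest horizon below which the bounds (A3) guarantee convergence of the iteration of \cite{LS}. It converges for $T<T^*$ (Theorem \ref{t:short}). For each $T>T^*$ it can diverge, even with positive definite running weights, a one-dimensional state, constant coefficients and a globally solvable Riccati equation (Theorem \ref{t:main}). A slowly expanding truncation removes the obstruction whenever a solution exists (Theorem \ref{t:trunc}).

Three questions remain. We have not decided the borderline case $T=T^*$ under (A2). Divergence on an open set of parameters is proved only within the family with one jump (Theorem \ref{t:explicit}), and we do not know whether the constant parameters that lead to divergence contain an open set. Finally, our examples also belong to the larger class of games with controlled diffusion, but there the Riccati equation is no longer quadratic, and we prove no convergence theorem for it.

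\end{document}
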